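\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm}
\usepackage{algorithmic,algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[2][]{\|{#2}\|_{#1}}
\newcommand{\scp}[2]{\langle{#1},\, {#2}\rangle}

\title{A short convergence proof for the projection proximal-point
  algorithm in $\ell^1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Lorenz showed that the projection proximal-point algorithm for
  $\ell^1$-penalized least squares problems in $\ell^2$ converges
  globally and $Q$-linearly if the operator has the finite basis
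  injectivity property.

  We give a short and self-contained proof which uses a single
  estimate twice. Summed over the iterations, the estimate confines
  all approximate proximal points to one finite dimensional space.
  Applied once more, it yields a contraction in every step. No error
  bound, growth condition or general convergence theorem is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This note concerns the problem
\begin{equation}
  \label{eq:problem}
  \min_{u\in\ell^2}\Psi(u),\qquad
  \Psi(u)=\tfrac12\norm{Ku-g}^2+\alpha\norm[1]{u},
\end{equation}
where $H$ is a real Hilbert space, $K:\ell^2\to H$ is linear and
bounded, $g\in H$ and $\alpha>0$. Lorenz~\cite{lorenz} proposed to
treat it with the method of Solodov and Svaiter~\cite{solodov}. From
the iterate $u^n$ one computes an approximate solution $y^n$ of
\begin{equation}
  \label{eq:subproblem}
  \min_{y\in\ell^2}\Psi(y)+\tfrac{\mu_n}{2}\norm{y-u^n}^2
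\end{equation}
and then projects $u^n$ onto a hyperplane through $y^n$. His main
result~\cite[Theorem~4.3]{lorenz} is that the $u^n$ converge globally
and $Q$-linearly if $K$ is injective on finitely supported sequences.

Our aim is a simpler proof of this theorem. The original proof
establishes the error bound $\norm{y-\bar u}\leq L\norm{v}$ for the
minimizer $\bar u$, all $y$ and all small $v\in\partial\Psi(y)$. It
does so by $\Gamma$-convergence, a local bound on supports in the
manner of~\cite{griesse} and a contraction estimate for the
thresholding map, and then invokes the rate theorem
of~\cite{solodov}. The shortest alternative that we can assemble from
the literature derives the error bound from the quadratic growth of
$\Psi$ on sublevel sets, proved by Bredies and
Lorenz~\cite[Lemma~3]{bredies} by splitting a sequence into a finite
part and a tail and estimating both. (See~\cite{deng} for a recent use
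of quadratic growth for inexact proximal steps in finite dimensions.)
On either route one first proves a regularity property of $\Psi$ and
then converts it into a rate.

We observe that no such property has to be proved. The decrease of
$\norm{u^n-\bar u}^2$ in one step already controls
$\norm{K(y^n-\bar u)}^2$. This term makes the subgradients of the
penalty at $y^n$ converge in norm, so that only finitely many
coordinates ever occur in the $y^n$. On these coordinates the same
term controls $\norm{y^n-\bar u}^2$, and the rate follows. In
particular, we need not show beforehand that $u^n$ or $y^n$ converges.

The ingredients have predecessors. The monotone decay of
$\norm{u^n-\bar u}$ is due to~\cite{solodov}. For strongly monotone
operators it is known that one can keep the monotonicity term in such
an estimate and finish with the triangle inequality, see Marques
Alves, Monteiro and Svaiter~\cite[Proposition~A.1]{alves}. Arguments
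which isolate the finitely many coordinates that can reach the
threshold appear in~\cite{daubechies,hale,bredies,lorenz}. Closest to
our plan is the work of Garrigos, Rosasco and
Villa~\cite[Theorem~3.9 and Corollary~4.1]{garrigos}, who confine the
iterates of iterative soft-thresholding to a finite dimensional space
and then apply a rate theorem for conditioned functions. They use the
explicit form of that iteration, whereas here the $u^n$ need not be
sparse and the $y^n$ are known only through an error test.

Section~\ref{sec:algorithm} states the algorithm and
Section~\ref{sec:inner} discusses solvers for~\eqref{eq:subproblem}.
The proof of the theorem is in Section~\ref{sec:convergence} and uses
only Section~\ref{sec:algorithm}. Section~\ref{sec:examples} explains
by examples the two conventions under which the theorem has to be
read, and Section~\ref{sec:conclusion} sums up.

\section{The projection proximal-point algorithm}
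\label{sec:algorithm}

We first recall the optimality condition and then the iteration.

\subsection{The inclusion for $\ell^1$-minimization}

Let $\Sign(u)$ be the set of all $w\in\ell^2$ with $|w_i|\leq1$ and
$w_iu_i=|u_i|$ for every $i$. We take the following from basic convex
analysis~\cite{ekeland}: $\Psi$ is proper, convex, lower
semicontinuous and coercive, so it has a minimizer, and the minimizers
are the zeros of
\[
  T(u)=\partial\Psi(u)=K^*(Ku-g)+\alpha\Sign(u).
\]
We fix a minimizer $\bar u$ and put
$\bar w=-K^*(K\bar u-g)\in\alpha\Sign(\bar u)$. Then $v\in T(y)$ means
\begin{equation}
  \label{eq:w}
  w:=\bar w+v-K^*K(y-\bar u)\in\alpha\Sign(y).
\end{equation}
This has two immediate consequences. First, $w\in\ell^2$ has modulus
$\alpha$ on $\supp y$, so $\supp y$ is finite; in particular
$\supp\bar u$ is finite. Second, $\Sign$ is monotone in each
coordinate, so $\scp{w-\bar w}{y-\bar u}\geq0$, that is,
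\begin{equation}
  \label{eq:monotone}
  \scp{v}{y-\bar u}\geq\norm{K(y-\bar u)}^2 .
\end{equation}

\subsection{The iteration}

Algorithm~\ref{alg:ppp} is the method of~\cite{solodov} for this
operator $T$. Algorithm~4 of~\cite{lorenz} is the special case in
which step~2 is carried out by one of two particular inner loops.

\begin{algorithm}[ht]
  \caption{Projection proximal-point algorithm}
  \label{alg:ppp}
  \begin{algorithmic}[1]
    \REQUIRE $u^0\in\ell^2$, $0\leq\sigma<1$
    \FOR{$n=0,1,2,\dots$}
    \STATE Pick $\mu_n>0$ and find $y^n$ and $v^n\in T(y^n)$ with
    \begin{equation}
      \label{eq:test}
      \norm{v^n+\mu_n(y^n-u^n)}
      \leq\sigma\max\{\norm{v^n},\mu_n\norm{y^n-u^n}\}.
    \end{equation}
    \STATE If $v^n=0$ or $y^n=u^n$, stop.
    \STATE Put $u^{n+1}=u^n-t_nv^n$, where
    $t_n=\scp{v^n}{u^n-y^n}/\norm{v^n}^2$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

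By~\eqref{eq:test} and $\sigma<1$, each of the two conditions in
step~3 implies the other. Hence the algorithm stops only if
$0\in T(u^n)$, i.e.\ at a minimizer.

\section{Thresholding methods for the subproblem}
\label{sec:inner}

The convergence proof does not depend on how step~2 is performed. For
completeness we recall the inner loops of~\cite{lorenz} and examine
when they terminate.

Fix $u=u^n$ and $\mu=\mu_n$, and let $J$ be the objective
of~\eqref{eq:subproblem}. A candidate $y$ is tested
in~\eqref{eq:test} with $v=r(y)-\mu(y-u)$, where $r(y)$ is the element
of least norm in $\partial J(y)=T(y)+\mu(y-u)$. With the
soft-thresholding map $S_c=(\id+c\Sign)^{-1}$, \emph{damped iterative
soft-thresholding} is\footnote{The factor $s_k$ in front of $\mu u$ is
missing in~\cite[Algorithm~2]{lorenz}, but results from the derivation
given there.}
\begin{equation}
  \label{eq:soft}
  y^{k+1}=\tfrac{1}{1+s_k\mu}
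  S_{s_k\alpha}\bigl(y^k-s_kK^*(Ky^k-g)+s_k\mu u\bigr),
\end{equation}
where $s_k\geq\underline s>0$ and $s_k\norm{K}^2\leq2$. The
\emph{generalized conditional gradient method} starts from
$y^0\in\ell^1$ and computes
\begin{equation}
  \label{eq:gcg}
  z^k=\tfrac1\mu S_\alpha\bigl(\mu u-K^*(Ky^k-g)\bigr),\qquad
  y^{k+1}=y^k+s_k(z^k-y^k).
\end{equation}
Here $s_k$ is the largest number in $[0,1]$ with
$s_k\norm{K(y^k-z^k)}^2\leq G_k$, where
\[
  G_k=\Phi(y^k)-\Phi(z^k)+\scp{Ky^k-g}{K(y^k-z^k)}
\]
and $\Phi(y)=\alpha\norm[1]{y}+\frac\mu2\norm{y-u}^2$.

\begin{lemma}
  \label{lem:inner}
  If $\sigma>0$ and $u$ does not minimize $\Psi$, then the
  test~\eqref{eq:test} is passed by some $y^k$ from~\eqref{eq:soft},
  and also by some $z^k$ from~\eqref{eq:gcg}.
\end{lemma}

\begin{proof}
  Each step~\eqref{eq:soft} is a contraction with constant
  $(1+\underline s\mu)^{-1}$ which fixes the minimizer of $J$, so the
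  $y^k$ converge. As
  $(s_k^{-1}\id-K^*K)(y^k-y^{k+1})\in\partial J(y^{k+1})$, we obtain
  $r(y^k)\to0$.

  In~\eqref{eq:gcg}, $z^k$ minimizes the $\mu$-strongly convex
  functional $\Phi+\scp{K^*(Ky^k-g)}{\cdot}$. Thus
  $G_k\geq\frac\mu2\norm{y^k-z^k}^2$ and hence $\inf_k s_k>0$. By
  convexity of $\Phi$,
  \[
    0\leq J(y^{k+1})
    \leq J(y^k)-s_kG_k+\tfrac{s_k^2}{2}\norm{K(y^k-z^k)}^2
    \leq J(y^k)-\tfrac{s_k}{2}G_k,
  \]
  so $y^k-z^k\to0$. As $K^*K(z^k-y^k)\in\partial J(z^k)$, we obtain
  $r(z^k)\to0$.

  In both cases the left side of~\eqref{eq:test} tends to zero. If all
  candidates failed, the right side would do so too. The candidates
  would then tend to $u$ and their subgradients $v$ to $0$. Since $T$
  has a closed graph, this would give $0\in T(u)$.
\end{proof}

In~\cite{lorenz} the test is applied to $y^k$ for both methods.
For~\eqref{eq:gcg} this may fail to terminate, see
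Section~\ref{sec:ex-inner}.

\section{Convergence properties}
\label{sec:convergence}

As in~\cite[Theorem~4.1]{lorenz}, on which the original proof rests,
we assume throughout this section that $\mu_n\leq\bar\mu<\infty$. We
abbreviate $\theta=1-\sigma^2$ and $\tau=\theta/(2\bar\mu)$. The
following estimate holds for every bounded $K$.

\begin{lemma}
  \label{lem:step}
  Every completed step of Algorithm~\ref{alg:ppp} satisfies
  \begin{equation}
    \label{eq:decrease}
    \norm{u^{n+1}-\bar u}^2=\norm{u^n-\bar u}^2-\delta_n^2
  \end{equation}
  with a number
  \begin{equation}
    \label{eq:delta}
    \delta_n\geq\max\bigl\{\theta\norm{u^n-y^n},\ \tau\norm{v^n},\
    \sqrt{2\tau}\,\norm{K(y^n-\bar u)}\bigr\}.
  \end{equation}
\end{lemma}

\begin{proof}
  We square~\eqref{eq:test}, bound the maximum of the squares by their
  sum and expand the left side. This gives
  \[
    2\mu_nt_n\norm{v^n}^2=2\mu_n\scp{v^n}{u^n-y^n}
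    \geq\theta\bigl(\norm{v^n}^2+\mu_n^2\norm{u^n-y^n}^2\bigr).
  \]
  The bracket is at least $\norm{v^n}^2$ and at least
  $2\mu_n\norm{v^n}\norm{u^n-y^n}$, so
  \[
    t_n\geq\tau\qquad\text{and}\qquad
    t_n\norm{v^n}\geq\theta\norm{u^n-y^n}.
  \]
  The claim follows, because the definition of $t_n$
  and~\eqref{eq:monotone} yield
  \begin{align*}
    \norm{u^n-\bar u}^2-\norm{u^{n+1}-\bar u}^2
    &=2t_n\scp{v^n}{u^n-\bar u}-t_n^2\norm{v^n}^2\\
    &=t_n^2\norm{v^n}^2+2t_n\scp{v^n}{y^n-\bar u}\\
    &\geq t_n^2\norm{v^n}^2+2t_n\norm{K(y^n-\bar u)}^2.\qedhere
  \end{align*}
\end{proof}

The hypothesis on $K$ comes from~\cite{bredies}.

\begin{definition}
  $K$ has the \emph{finite basis injectivity} (FBI) property if
  $Kh\neq0$ for every finitely supported $h\neq0$.
\end{definition}

\begin{theorem}[{\cite[Theorem~4.3]{lorenz}}]
  \label{thm:main}
  If $K$ has the FBI property, then $\bar u$ is the only minimizer of
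  $\Psi$, and Algorithm~\ref{alg:ppp} converges to it globally and
  $Q$-linearly. More precisely, for every run, from any
  $u^0\in\ell^2$, there is $q<1$ such that
  \[
    \norm{u^{n+1}-\bar u}\leq q\norm{u^n-\bar u}
  \]
  for all $n\geq0$ for which $u^{n+1}$ is defined, and the algorithm
  can stop only at $\bar u$.
\end{theorem}

\begin{proof}
  Any minimizer $y$ has finite support, and $K(y-\bar u)=0$
  by~\eqref{eq:monotone} with $v=0$. Thus $y=\bar u$, which also
  settles the claim on stopping.

  We show that $I=\supp\bar u\cup\bigcup_n\supp y^n$ is finite. Each
  of these supports is finite, so we may assume that the run is
  infinite. Summing~\eqref{eq:decrease} gives
  $\sum_n\delta_n^2\leq\norm{u^0-\bar u}^2$. By~\eqref{eq:delta},
  $v^n\to0$ and $K(y^n-\bar u)\to0$. Hence the elements
  $w^n\in\alpha\Sign(y^n)$ defined by~\eqref{eq:w} converge to
  $\bar w$ in norm, and for all large $n$
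  \[
    \supp y^n\subset\{i:|w^n_i|=\alpha\}
    \subset\{i:|\bar w_i|\geq\alpha/2\}=:I_0.
  \]
  Since $\bar w\in\ell^2$, the set $I_0$ is finite, and so is $I$.

  On the finite dimensional space of all $h$ with $\supp h\subset I$
  the operator $K$ is injective, so $\norm{h}\leq L\norm{Kh}$ there
  for some $L>0$. Using~\eqref{eq:delta} again, we get
  \[
    \norm{u^n-\bar u}\leq\norm{u^n-y^n}+L\norm{K(y^n-\bar u)}
    \leq C\delta_n,\qquad C=\frac1\theta+\frac{L}{\sqrt{2\tau}}.
  \]
  Now~\eqref{eq:decrease} gives the assertion with
  $q=\sqrt{1-C^{-2}}$.
\end{proof}

\begin{remark}[The asymptotic factor]
  The factor $q$ is valid from the first step on and depends on the
  run through $I$. For large $n$ we may replace $I$ by $I_0$, which
  contains $\supp\bar u$. Every infinite run therefore eventually
  contracts with a factor that depends only on $K$, $g$, $\alpha$,
  $\sigma$ and $\bar\mu$.
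\end{remark}

\section{Two examples}
\label{sec:examples}

The wording of~\cite[Theorem~4.3]{lorenz} leaves implicit two
conventions which its proof uses: the $\mu_n$ are bounded, and the
assertion concerns the outer iterates, so that it presupposes that the
inner loops return. We show that neither can be dropped. In both
examples $H=\ell^2$ and $u^0=0$.

\subsection{The influence of $\mu_n$}

Let $K=\id$ and $g=(\alpha+1)e_1$ with the first unit vector $e_1$, so
that $\bar u=e_1$. One step of~\eqref{eq:soft} with $s_k=1$ solves the
subproblem exactly, and $u^{n+1}=y^n=(e_1+\mu_nu^n)/(1+\mu_n)$. Thus
\[
  u^{n+1}-\bar u=\frac{\mu_n}{1+\mu_n}(u^n-\bar u),
\]
and we have $Q$-linear convergence if and only if the $\mu_n$ are
bounded.

\subsection{An inner loop which does not terminate}
\label{sec:ex-inner}

Convergence of the inner iterates does not force their residuals to
vanish, as is also noted in~\cite[Section~S2.2]{yu}. This does affect
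the iterates $y^k$ of~\eqref{eq:gcg}. We write only the first two
coordinates of each vector; all others are zero. Given $\sigma$, let
\[
  \beta=1-\sigma,\qquad\alpha=\tfrac{27}{2},\qquad\mu_0=1,\qquad
  K=\diag(\sqrt5,\sqrt2,1,1,\dots),
\]
and define $g$ by $K^*g=(\alpha+6\beta,-\alpha)$. Then
$\bar u=(6\beta/5,0)\neq u^0$. If $y^k=(\beta+\rho,\rho^2)$ with
$0<|\rho|<\beta/5$, substitution gives
\[
  z^k=(\beta-5\rho,-2\rho^2),\qquad
  G_k=45\rho^2+\tfrac92\rho^4=\tfrac14\norm{K(y^k-z^k)}^2.
\]
Hence $s_k=1/4$, and $y^{k+1}$ has the same form with $-\rho/2$ in
place of $\rho$. Start the inner loop at such a point. Every
$v\in T(y^k)$ has second coordinate $2\alpha+2\rho^2>27$, so
$\norm{y^k}<2\beta<\beta\norm{v}$. Therefore
\[
  \norm{v+y^k}>(1-\beta)\norm{v}=\sigma\max\{\norm{v},\norm{y^k}\},
\]
and no $y^k$ passes~\eqref{eq:test}. For $\sigma>0$,
Lemma~\ref{lem:inner} shows that testing $z^k$ as well removes the
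difficulty.

\section{Conclusion}
\label{sec:conclusion}

Global $Q$-linear convergence of the projection proximal-point
algorithm under the FBI property follows from two applications of
Lemma~\ref{lem:step}. Besides the existence of a minimizer and the
optimality condition, the proof uses that an $\ell^2$ sequence has
finitely many large entries and that an injective linear map on a
finite dimensional space is bounded below. It requires no
normalization of $K$ and no lower bound on the $\mu_n$, and it covers
every inner solver whose output passes the error test.

\end{document}
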